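# Convexification of Power Flow Equations with an Explicit Recovery Radius, Near-Optimal for Lossless Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—Madani, Lavaei and Baldick proved that a semidefinite program (SDP) with a suitable linear objective solves the power flow (PF) equations in some neighborhood of the flat voltage profile. We study how large this neighborhood can be made in the maximum norm. For every system of quadratic measurements that is observable at the flat profile, we design an objective by a polynomial-size convex program and give an explicit recovery radius. For the classical PF problem on any connected lossless $n$-bus network without shunts, this radius is within a factor $O(\ln^2 n)$ of the largest radius on which any method can succeed. It is at least $c/\ln^2 n$ if, in addition, every load bus has a fixed share of its susceptance on lines to generators. By contrast, on a lossless ring of generators the previously proposed objectives have radius $O(n^{-1/3})$, and every linear objective has radius $O((\ln n)^{-1/5})$. For lossy networks we obtain weaker explicit radii, and we show that no method can guarantee an inverse polylogarithmic one. The known error bound for noisy measurements holds throughout the enlarged region.**

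## I. Introduction

The state of an electrical network with $n$ buses is a vector $\mathbf v\in\mathbb C^n$ of voltages. Squared voltage magnitudes, power injections and line flows are Hermitian quadratic forms in $\mathbf v$. Finding the state from exact values of such forms is the power flow (PF) problem. With noisy values it becomes power system state estimation (PSSE).

### A. Power Flow Problem

Madani, Lavaei and Baldick [1] replace $\mathbf v\mathbf v^*$ by a matrix $\mathbf W\succeq0$ and minimize $\langle \mathbf M,\mathbf W\rangle$ subject to the measurements. Their Theorem 1 says that, under two mild assumptions, this SDP recovers every state in some neighborhood of the flat profile $\mathbf 1$. It gives no size for the neighborhood. Their procedure for designing $\mathbf M$ treats finitely many prescribed states.

Voltage limits are imposed bus by bus. We therefore study the *recovery radius* $\operatorname{rad}(\mathbf M)$, the supremum of those $\gamma$ for which all states with $\max_k|v_k-1|\le\gamma$ are recovered. The results are as follows.

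- For arbitrary quadratic measurements that are observable at $\mathbf 1$, we construct $\mathbf M$ with $\operatorname{rad}(\mathbf M)\ge 1/(100\Lambda)$. The number $\Lambda$ is obtained from a Perron root of the linearized model (Theorem 1).
- For classical PF on lossless networks, the radius is at least $c/(\ln^2n+\sqrt{\kappa\ln n})$, where $\kappa$ measures how weakly the loads are tied to the generators. Topology and susceptances are arbitrary. Losses contribute a further explicit term (Theorem 2).
- On a lossless network, no method can exceed the radius $3/\sqrt{1+\kappa}$. On some networks with $\kappa\le7$ and R/X ratios at most $\varepsilon$, no method can exceed $32/(\varepsilon^2n)$ (Theorem 3).
- On a lossless ring of generators, the two objectives used in [1] have radii $O(n^{-1/3})$ and $O(1/n)$, while ours has radius at least $c/\ln^2n$. No objective achieves a radius independent of $n$ (Theorem 4).

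The obstacle on a ring is that small circulating errors add up around a long cycle. Our objective controls them with terms that join distant buses. These terms are weak enough to be routed through the network.

### B. Power System State Estimation

The error bound of [1] for noisy data requires a dual certificate for the unknown state. We construct certificates with a uniform spectral gap. One objective and one penalty parameter therefore serve all states within the radius of Theorem 1.

### C. Related Work

Quantitative local exactness results for SDP relaxations appear in [2] and [3]. They give Euclidean balls whose radii are governed by a smallest singular value of the Jacobian. A Euclidean ball loses a factor $\sqrt n$ in the maximum norm. Theorem 4 shows that the distance objective behind those results really has radius $O(n^{-1/2})$ on a ring.

Size-independent exact recovery is known with richer data. The paper [4] uses all magnitudes and the line flows of a spanning tree. The spectral method of [5] uses all magnitudes and paired active and reactive powers. Laplacian objectives with iteratively tuned line weights were proposed for optimal power flow in [6].

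For lossless networks, minimizing the energy function is a different convex method [7]. When there are no load buses, it covers line angles below $90^\circ$ with no logarithmic loss. Our positive results concern the SDP of [1], which needs no potential function and accepts arbitrary quadratic measurements. Theorem 4 shows that some logarithmic loss is inherent in that SDP.

The proofs use several ideas from elsewhere:

- The dual certificate is that of [1].
- We use the tree embedding of [8], together with Räcke's duality between stretch and congestion [9].
- Localization of electrical flows is due to [10], and its sharp form to [11]. Lemma 1 adapts the heat-kernel and entropy argument of [11] to grounded networks. Localization has been applied to routing in [10], [12], [13].
- The choice of line weights is the usual Schur test for nonnegative matrices.
- The long-range terms are motivated by the control of a winding number by an $H^{1/2}$ norm; see [14].

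### D. Notations

The space of Hermitian matrices is $\mathbb H^n$, the standard basis vectors are $\mathbf e_k$, and $\mathrm i$ is the imaginary unit. The norm $\|\cdot\|$ is Euclidean or spectral, and $\operatorname{spr}$ is the spectral radius. Absolute values and the order $\le$ are entrywise, while $\preceq$ is the semidefinite order. The letters $c,C,C_0,C_1$ and the constants in $O(\cdot)$ are positive and absolute.

Each pair $p=(k,j)$ of distinct buses has a fixed orientation. We write $X_p=X_{kj}$, $\mathbf d_p=\mathbf e_k-\mathbf e_j$ and $\mathbf L_p=\mathbf d_p\mathbf d_p^{\mathrm T}$. The Hermitian matrix $\boldsymbol\Omega_{kj}=-\boldsymbol\Omega_{jk}$ is defined by $\mathbf u^*\boldsymbol\Omega_{kj}\mathbf u=\operatorname{Im}(\bar u_ku_j)$.

## II. Preliminaries

### A. Semidefinite Programming Relaxation

Let $\mathcal N$ be the set of $n\ge2$ buses, with reference bus $\rho$. Given $\mathbf M_1,\dots,\mathbf M_m\in\mathbb H^n$, put $f(\mathbf v)=(\mathbf v^*\mathbf M_r\mathbf v)_{r\le m}$. The relaxation of [1] is

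$$\min_{\mathbf W\succeq0}\ \langle\mathbf M,\mathbf W\rangle\quad\text{subject to}\quad\langle\mathbf M_r,\mathbf W\rangle=f_r(\mathbf v),\quad r=1,\dots,m.\tag{1}$$

The state $\mathbf v$ is *recovered* if $\mathbf v\mathbf v^*$ is the unique solution.

Let $\mathcal B(\gamma)=\{\mathbf v:\|\mathbf v-\mathbf 1\|_\infty\le\gamma\}$. The *identifiability radius* $\gamma_{\rm id}$ is the supremum of those $\gamma$ for which $f(\mathbf v)$ determines $\mathbf v\mathbf v^*$ on $\mathcal B(\gamma)$. It limits every method. In particular, $\operatorname{rad}(\mathbf M)\le\gamma_{\rm id}$.

### B. Sensitivity Analysis

Let $\mathcal A$ be the real span of the $\mathbf M_r$. A state $\mathbf v$ is *observable* if the map $\mathbf A\mapsto\mathbf A\mathbf v$ has real rank $2n-1$ on $\mathcal A$. Equivalently, the Jacobian of $f$ at $\mathbf v$ has rank $2n-1$. The hypotheses of [1, Theorem 1] are the following.

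**Assumption 1.** *The state $\mathbf 1$ is observable.*

**Assumption 2.** *$\mathbf M\succeq0$, and its null space is spanned by $\mathbf 1$.*

Let $\mathcal L$ be the set of pairs on which some $\mathbf M_r$ has a nonzero entry. We call these pairs *lines*. Under Assumption 1, the map $\mathbf A\mapsto\mathbf A\mathbf 1$ is onto $\Xi=\{\boldsymbol\xi\in\mathbb C^n:\operatorname{Im}\sum_k\xi_k=0\}$, which forces $(\mathcal N,\mathcal L)$ to be connected. Fix a real-linear right inverse $S:\Xi\to\mathcal A$, so that $S(\boldsymbol\xi)\mathbf 1=\boldsymbol\xi$.

**Definition 1.** *For lines $\ell'$ and $\ell=(k,j)$, set*

$$(\mathbf T_{\rm re})_{\ell'\ell}=|\operatorname{Re}S(\mathbf d_\ell)_{\ell'}|+|\operatorname{Re}S(\mathrm i\mathbf d_\ell)_{\ell'}|,\qquad(\mathbf U_{\rm re})_{\ell'\ell}=|\operatorname{Re}S(\mathbf e_k)_{\ell'}|+|\operatorname{Re}S(\mathbf e_j)_{\ell'}|.$$

*Define $\mathbf T_{\rm im}$ and $\mathbf U_{\rm im}$ in the same way with imaginary parts.*

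### C. Classical Power Flow Problem

As in [1], the network is connected and has no shunt elements. Line $\ell$ has admittance $g_\ell-\mathrm ib_\ell$ with $b_\ell>0$. The admittance matrix is $\mathbf Y=\mathbf G+\mathrm i\mathbf B$, and the injections are $p_k+\mathrm iq_k=v_k\overline{(\mathbf Y\mathbf v)_k}$.

Let $\mathcal Q\subseteq\mathcal N\setminus\{\rho\}$ be the set of load (PQ) buses. The classical PF problem specifies $p_k$ for $k\ne\rho$, $q_k$ for $k\in\mathcal Q$, and $|v_k|^2$ for $k\notin\mathcal Q$.

**Definition 2.** *For $\mathcal U\subsetneq\mathcal N$, let*

$$\kappa(\mathcal U)=\max\frac{\sum_{\ell=(k,j)}b_\ell(x_k+x_j)^2}{\sum_{\ell=(k,j)}b_\ell(x_k-x_j)^2},$$

*where the maximum is over nonzero real $\mathbf x$ supported on $\mathcal U$, and $\kappa(\varnothing)=0$. Put*

$$\kappa=\kappa(\mathcal Q),\qquad\kappa_0=\kappa(\mathcal N\setminus\{\rho\}),\qquad\varepsilon=\max_\ell|g_\ell|/b_\ell,\qquad\chi=\sqrt\kappa+\varepsilon\sqrt{\kappa_0}.$$

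If every load bus has at least a fraction $\alpha$ of its susceptance on lines leaving $\mathcal Q$, then $\kappa\le2/\alpha$, whatever the size of the network.

## III. Convexification of Power Flow Problem

All proofs are in Section V.

### A. Design of the Objective

Let $\mathbf w\in\mathbb R^{\mathcal L}$ be positive and let $h>0$. Consider variables $r_p\ge0$, $\mathbf x^p\in\mathbb R^{\mathcal L}$ and $\mathbf N_p\in\mathbb H^n$ for all pairs $p$, together with $\mathbf N'_\ell,\mathbf F_k\in\mathbb H^n$ for all lines and buses. With $\mathbf R=\sum_pr_p\mathbf L_p$, impose for all $p$ and all $\ell=(k,j)$

$$\sum_\ell x^p_\ell\mathbf d_\ell=r_p\mathbf d_p,\qquad\sum_p|x^p_\ell|\le w_\ell,\tag{2a}$$

$$\pm\Big(r_p\boldsymbol\Omega_p-\sum_\ell x^p_\ell\boldsymbol\Omega_\ell\Big)\preceq\mathbf N_p,\qquad\sum_p\mathbf N_p\preceq h\mathbf R,\tag{2b}$$

$$\pm(\boldsymbol\Omega_\ell+\mathbf F_k-\mathbf F_j)\preceq\mathbf N'_\ell,\qquad\sum_\ell w_\ell\mathbf N'_\ell\preceq h\mathbf R.\tag{2c}$$

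This is a semidefinite feasibility problem of polynomial size. Condition (2a) routes the weights of $\mathbf R$ through lines of capacity $\mathbf w$. The other two conditions make $\mathbf R$ dominate the quadratic forms of circulations.

**Proposition 1.** *There is $C_0\ge3$ such that (2) is feasible with $h=C_0\ln n$, for every connected graph and every positive $\mathbf w$.*

From now on $h=C_0\ln n$. For $0<\delta\le1/h$, define

$$\mathbf K=\mathbf T_{\rm re}+\delta\mathbf U_{\rm re}+\delta^{-1}\mathbf T_{\rm im}+\mathbf U_{\rm im},\qquad\Lambda=\delta^{-1}+\operatorname{spr}\mathbf K,\qquad\mathbf w=(\Lambda\mathbf I-\mathbf K)^{-1}\mathbf 1.\tag{3}$$

The Neumann series shows that $\mathbf w$ is positive, and $\mathbf K\mathbf w\le\Lambda\mathbf w$.

**Theorem 1.** *Suppose that Assumption 1 holds. Let $\mathbf R$ come from any solution of (2) with the weights (3), and set $\mathbf M=\mathbf R+\sum_\ell w_\ell\mathbf L_\ell$. Then $\mathbf M$ satisfies Assumption 2, and*

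$$\operatorname{rad}(\mathbf M)\ge\frac1{100\Lambda}.$$

*Moreover, every $\mathbf v\in\mathcal B(1/(100\Lambda))$ is observable and has a certificate $\mathbf H\in\mathbf M+\mathcal A$ with*

$$\mathbf H\mathbf v=0,\qquad\operatorname{diag}(\mathbf v)^*\,\mathbf H\,\operatorname{diag}(\mathbf v)\succeq\tfrac12\mathbf M.\tag{4}$$

The objective depends on the measurement matrices but not on the measured values.

### B. Recovery Radius for Classical Power Flow

**Theorem 2.** *For the classical PF problem, $\delta$ can be chosen so that the objective of Theorem 1 satisfies the following.*

*i) If $\varepsilon\le1/(16\ln(n+1))$, then*

$$\operatorname{rad}(\mathbf M)\ge\frac{c}{\ln^2n+\chi\sqrt{\ln n}}.$$

*ii) For arbitrary $\varepsilon$, $\operatorname{rad}(\mathbf M)\ge c/\big((1+\varepsilon)\sqrt n\,(\ln n+\chi)\big)$.*

Further exact measurements only shrink the feasible set of (1). These radii therefore remain valid when such measurements are added.

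### C. Limits of Recovery

**Theorem 3.** *Consider the classical PF problem.*

*i) Every lossless network has $\gamma_{\rm id}\le3/\sqrt{1+\kappa}$.*

*ii) For every $0<\varepsilon\le1$ and $n\ge64/\varepsilon^2$, some $n$-bus network has $0\le g_\ell\le\varepsilon b_\ell$ on all lines, $\kappa\le7$, and $\gamma_{\rm id}\le32/(\varepsilon^2n)$.*

Part ii) shows that losses cannot be omitted from Theorem 2 i). Combining the two parts i) gives the following.

**Corollary 1.** *For classical PF on every lossless network, the objective of Theorem 2 i) has $\operatorname{rad}(\mathbf M)\ge c\,\gamma_{\rm id}/\ln^2n$.*

The next result compares our objective with the choices $-\mathbf B$ and $\mathbf Y^*\mathbf Y$ of [1]. It also covers $\mathbf M_{\rm dist}=\sum_{k\neq\rho}\mathbf L_{(k,\rho)}$, the homogeneous form of the squared distance used in [2], [3].

**Theorem 4.** *Consider classical PF on a ring of $n\ge3$ buses with identical lossless lines and $\mathcal Q=\varnothing$.*

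*i) Every $\mathbf M\in\mathbb H^n$ has $\operatorname{rad}(\mathbf M)\le C(\ln n)^{-1/5}$.*

*ii) If $M_{kj}=0$ whenever $k$ and $j$ are more than $s\ge1$ lines apart, then $\operatorname{rad}(\mathbf M)\le Csn^{-1/3}$. This includes $\mathbf M=-\mathbf B$, with $s=1$.*

*iii) $\operatorname{rad}(\mathbf Y^*\mathbf Y)\le C/n$ and $\operatorname{rad}(\mathbf M_{\rm dist})\le Cn^{-1/2}$.*

On this ring $\chi=0$, so Theorem 2 gives the radius $c/\ln^2n$.

## IV. Convexification of State Estimation Problem

For data $\mathbf y=f(\mathbf v)+\boldsymbol\omega$ and weights $\sigma_r>0$, the penalized problem of [1] is

$$\min_{\mathbf W\succeq0}\ \langle\mathbf M,\mathbf W\rangle+\mu\sum_r|y_r-\langle\mathbf M_r,\mathbf W\rangle|/\sigma_r.\tag{5}$$

**Corollary 2.** *In the setting of Theorem 1, let $\lambda_2(\mathbf M)$ be the second smallest eigenvalue of $\mathbf M$. There is $\mu_0$, independent of the state and the noise, with the following property. For all $\mu\ge\mu_0$, all $\mathbf v\in\mathcal B(1/(100\Lambda))$ and all $\boldsymbol\omega$, every solution $\mathbf W$ of (5) satisfies*

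$$\min_{\alpha\ge0}\|\mathbf W-\alpha\mathbf v\mathbf v^*\|_F^2\le\frac{12\,\mu\operatorname{trace}\mathbf W}{\lambda_2(\mathbf M)}\sum_r\frac{|\omega_r|}{\sigma_r}.$$

## V. Proofs

### Proof of Proposition 1

Let $k_0,\dots,k_s$ be buses and put $\Delta_a=u_{k_a}-u_{k_{a-1}}$. Induction on $s$ gives

$$\mathbf u^*\Big(\sum_{a=1}^s\boldsymbol\Omega_{k_{a-1}k_a}-\boldsymbol\Omega_{k_0k_s}\Big)\mathbf u=\sum_{a<a'}\operatorname{Im}(\bar\Delta_a\Delta_{a'}).\tag{6}$$

We use the theorem of [8] in the following form. Every $n$-point metric has a random nested sequence of partitions, running from singletons to the whole set, whose level-$i$ cells have diameter at most $2^i$. If $i(k,j)$ is the first level at which distinct points $k$ and $j$ share a cell, then $\mathbb E\,2^{i(k,j)}\le C\ln n\cdot\operatorname{dist}(k,j)$.

*Step 1: condition (2c).* For a simple path $P$ in $(\mathcal N,\mathcal L)$, let $\mathbf L_P$ be the matrix $\mathbf L_p$ of its two ends. A *scheme* consists of matrices $\mathbf F_k,\mathbf N'_\ell$ and path weights $\phi_P\ge0$ such that

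$$\pm(\boldsymbol\Omega_\ell+\mathbf F_k-\mathbf F_j)\preceq\mathbf N'_\ell,\qquad\sum_\ell w_\ell\mathbf N'_\ell\preceq\sum_P\phi_P\mathbf L_P.$$

Its *load* on $\ell$ is $\sum_{P\ni\ell}\phi_P$. Schemes form a convex set.

Give the lines positive lengths $z_\ell$, and apply [8] to the shortest-path metric. Some outcome satisfies $\sum_\ell w_\ell2^{i(\ell)}\le C\ln n\cdot\mathbf z^{\mathrm T}\mathbf w$. Choose a representative bus in every cell, and let $k^{(i)}$ represent the level-$i$ cell of $k$. Set $\mathbf F_k=\sum_i\boldsymbol\Omega_{k^{(i+1)}k^{(i)}}$, where $\boldsymbol\Omega_{kk}=0$.

For $\ell=(k,j)$, the difference $\mathbf F_j-\mathbf F_k$ is the sum of $\boldsymbol\Omega$ along a walk of representatives. The walk climbs from $k$ to level $i(\ell)$ and then descends to $j$. Let its nontrivial steps be $p_a$, with distances $s_a$. Each level $i\le i(\ell)$ contributes at most two steps, each of distance at most $2^i$. Hence $\sum_a\sqrt{s_a}\le7\cdot2^{i(\ell)/2}$. By (6) and the Cauchy–Schwarz inequality, we may take

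$$\mathbf N'_\ell=\Big(\sum_a\sqrt{s_a}\Big)\sum_a\mathbf L_{p_a}/\sqrt{s_a}.$$

Route every term of $\sum_\ell w_\ell\mathbf N'_\ell$ along a shortest path. The resulting scheme satisfies

$$\mathbf z^{\mathrm T}\mathrm{load}\le49\sum_\ell w_\ell2^{i(\ell)}\le C_1\ln n\cdot\mathbf z^{\mathrm T}\mathbf w.$$

It follows that some scheme has load below $2C_1\ln n\cdot\mathbf w$ on every line. Otherwise, separation of convex sets gives a nonzero $\mathbf z\ge0$ with $\mathbf z^{\mathrm T}\mathrm{load}\ge2C_1\ln n\cdot\mathbf z^{\mathrm T}\mathbf w$ for all schemes. A small positive perturbation of $\mathbf z$ then contradicts the last display. Fix such a scheme and put $\phi'_P=\phi_P/(4C_1\ln n)$.

*Step 2: conditions (2a) and (2b).* Let $q=\lceil\log_2n\rceil$. Bisect each path $P$ repeatedly, as evenly as possible, until single lines remain. This produces at most $q$ generations of proper pieces. Give $P$ itself the weight $\phi'_P$ and each proper piece the weight $\phi'_P/q$.

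Let $r_p$ be the total weight of the pieces, including whole paths, whose ends form the pair $p$. Let $\mathbf x^p$ be the corresponding sum of weighted path flows. Adding the proper pieces at most doubles the load, so (2a) holds. Since $\mathbf R\succeq\sum_P\phi'_P\mathbf L_P$, condition (2c) holds for $h\ge4C_1\ln n$.

Apply (6) with $s=2$ at every bisection inside a piece $I$. This shows that $\boldsymbol\Omega$ of the ends of $I$ differs from the sum of $\boldsymbol\Omega$ along $I$ by a matrix between $\pm\frac12\sum_{I'\subsetneq I}\mathbf L_{I'}$, where $I'$ runs over pieces. Let $\mathbf N_p$ be the weighted sum of these bounds over the pieces with ends $p$. The ancestors of a proper piece of $P$ have total weight at most $2\phi'_P$. Therefore

$$\sum_p\mathbf N_p\preceq\sum_P\phi'_P\sum_{I'\subsetneq P}\mathbf L_{I'}\preceq q\mathbf R,$$

which gives (2b) for $h\geq q$. ∎

### Proof of Theorem 1

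The matrix $\mathbf M$ is the Laplacian of a connected weighted graph, so Assumption 2 holds. Put $\gamma=1/(100\Lambda)\le\delta/100$ and fix $\mathbf v\in\mathcal B(\gamma)$.

For nonnegative $\mathbf a,\mathbf c\in\mathbb R^{\mathcal L}$, let $\mathcal X(\mathbf a,\mathbf c)\subset\Xi$ consist of the vectors

$$\sum_{\ell=(k,j)}\big[(\eta_\ell+\mathrm i\zeta_\ell)\mathbf d_\ell+\sigma_\ell\mathbf e_k+\sigma'_\ell\mathbf e_j\big],\qquad|\eta_\ell|,|\zeta_\ell|\le a_\ell,\quad|\sigma_\ell|,|\sigma'_\ell|\le c_\ell,$$

with real coefficients. By Definition 1,

$$\max_{\boldsymbol\xi\in\mathcal X(\mathbf a,\mathbf c)}|\operatorname{Re}S(\boldsymbol\xi)_\ell|=(\mathbf T_{\rm re}\mathbf a+\mathbf U_{\rm re}\mathbf c)_\ell,\tag{7}$$

and likewise for imaginary parts.

*Step 1: the stationarity equation.* For $\mathbf X\in\mathbb H^n$, define $\Phi(\mathbf X)\in\Xi$ by

$$\Phi(\mathbf X)_k=\operatorname{Re}\big[(\mathbf X\mathbf v)_k/v_k\big]+\mathrm i\operatorname{Im}\big[\bar v_k(\mathbf X\mathbf v)_k\big].$$

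Then $\Phi(\mathbf X)=0$ exactly when $\mathbf X\mathbf v=0$. The difference $\mathcal E(\mathbf X)=\Phi(\mathbf X)-\mathbf X\mathbf 1$ depends only on the off-diagonal entries of $\mathbf X$.

Consider a pair $p=(k,j)$ with $X_p=\alpha+\mathrm i\beta$. Write $z_p=\bar v_kv_j$ and $v_j/v_k=e^{s+\mathrm i\theta}$. Then $|z_p-1|\le3\gamma$ and $|s|,|\theta|\le2.02\gamma$. The pair contributes $(\eta+\mathrm i\zeta)\mathbf d_p+\sigma(\mathbf e_k+\mathbf e_j)$ to $\mathcal E(\mathbf X)$, where

$$\eta=\sinh s\cdot\operatorname{Re}(X_pe^{\mathrm i\theta}),\qquad\zeta=\operatorname{Im}\big(X_p(z_p-1)\big),\qquad\sigma=\alpha(\cosh s\cos\theta-1)-\beta\cosh s\sin\theta.$$

Consequently,

$$|\eta|,|\zeta|\le3\gamma(|\alpha|+|\beta|),\qquad|\sigma|\le3\gamma^2|\alpha|+3\gamma|\beta|.\tag{8}$$

On $\mathcal A$, define the seminorm

$$\|\mathbf A\|_w=\max_\ell\max\Big\{\frac{|\operatorname{Re}A_\ell|}{w_\ell},\frac{|\operatorname{Im}A_\ell|}{\delta w_\ell}\Big\}.$$

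By (8), $\|\mathbf A\|_w\le1$ implies $\mathcal E(\mathbf A)\in\mathcal X_0:=\mathcal X(6\gamma\mathbf w,6\gamma\delta\mathbf w)$.

We also have $\mathcal E(\mathbf M)\in\mathcal X_0$. Indeed, (8) puts $\mathcal E(\sum_\ell w_\ell\mathbf L_\ell)$ in $\mathcal X(3\gamma\mathbf w,3\gamma^2\mathbf w)$. The vector $\mathcal E(\mathbf R)$ lies in the same set. To see this, replace each $r_p\mathbf d_p$ by $\sum_\ell x^p_\ell\mathbf d_\ell$. For the multiples of $\mathbf e_k$, use $\sum_{p\ni k}r_p\le\sum_{\ell\ni k}w_\ell$, which follows from (2a).

By (7) and $\mathbf K\mathbf w\le\Lambda\mathbf w$, every $\boldsymbol\xi\in\mathcal X_0$ has $\|S(\boldsymbol\xi)\|_w\le6\gamma\Lambda=0.06$. Since $\mathcal E$ ignores the diagonal, the series

$$\mathbf A=\sum_{i\ge1}(-S\mathcal E)^i\,\mathbf M$$

converges in $\mathcal A$, with $\|\mathbf A\|_w\le0.064$. It satisfies $\mathbf A\mathbf 1=-\mathcal E(\mathbf M+\mathbf A)$. Hence $\mathbf H=\mathbf M+\mathbf A$ has $\Phi(\mathbf H)=0$, that is, $\mathbf H\mathbf v=0$.

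The same contraction gives observability. If $S(\boldsymbol\xi)\mathbf v=0$, then $\boldsymbol\xi=-\mathcal E(S(\boldsymbol\xi))$. This forces $\|S(\boldsymbol\xi)\|_w=0$ and then $\boldsymbol\xi=0$. Thus $\boldsymbol\xi\mapsto S(\boldsymbol\xi)\mathbf v$ has rank $2n-1$.

*Step 2: positivity.* The matrix $\tilde{\mathbf H}=\operatorname{diag}(\mathbf v)^*\mathbf H\operatorname{diag}(\mathbf v)$ has zero row sums. Therefore

$$\tilde{\mathbf H}=\sum_p(-\operatorname{Re}\tilde H_p)\mathbf L_p-2\sum_p(\operatorname{Im}\tilde H_p)\boldsymbol\Omega_p,\qquad\sum_p(\operatorname{Im}\tilde H_p)\mathbf d_p=0.\tag{9}$$

Here $\tilde H_p=z_p(A_p-w_p-r_p)$, with $A_p=w_p=0$ outside $\mathcal L$. Since $|A_p|\le0.128w_p$, we get $-\operatorname{Re}\tilde H_p\ge0.83(w_p+r_p)$.

Define

$$J_\ell=\operatorname{Im}\big[z_\ell(A_\ell-w_\ell)\big]-\sum_px^p_\ell\operatorname{Im}z_p.$$

Then $|J_\ell|\le(0.064\delta+3\gamma\cdot1.128+3\gamma)w_\ell\le0.13\delta w_\ell$. By (2a) and (9), $\sum_\ell J_\ell\mathbf d_\ell=0$, and so $\sum_{\ell=(k,j)} J_\ell(\mathbf F_k-\mathbf F_j)=0$. It follows that

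$$\sum_p(\operatorname{Im}\tilde H_p)\boldsymbol\Omega_p=\sum_\ell J_\ell(\boldsymbol\Omega_\ell+\mathbf F_k-\mathbf F_j)-\sum_p(\operatorname{Im}z_p)\Big(r_p\boldsymbol\Omega_p-\sum_\ell x^p_\ell\boldsymbol\Omega_\ell\Big).$$

By (2b) and (2c), the right side is $\preceq(0.13\delta+3\gamma)h\mathbf R\preceq0.16\mathbf R$. Hence $\tilde{\mathbf H}\succeq0.83\mathbf M-0.32\mathbf R\succeq\mathbf M/2$, which proves (4).

*Step 3: recovery.* Every feasible $\mathbf W$ in (1) satisfies $\langle\mathbf M,\mathbf W-\mathbf v\mathbf v^*\rangle=\langle\mathbf H,\mathbf W\rangle\ge0$. By (4), equality forces $\mathbf W=t\mathbf v\mathbf v^*$ for some $t\ge0$. By observability, some element of $\mathcal A$ maps $\mathbf v$ to $\mathbf v$. Thus $f(\mathbf v)\ne0$, and $t=1$. ∎

### A localization lemma

Let $\mathbf D$ be the matrix with rows $\sqrt{b_\ell}\,\mathbf d_\ell^{\mathrm T}$, and put $\Lambda_0=4\ln(n+1)$. For $\mathcal U\subsetneq\mathcal N$, let $\mathbf L_{\mathcal U}$ be the principal submatrix of $\mathbf D^{\mathrm T}\mathbf D$ on $\mathcal U$. Let $\mathbf Z_{\mathcal U}$ be its inverse, padded with zeros.

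**Lemma 1.** *The matrix $\mathbf Z=\mathbf Z_{\mathcal U}$ is entrywise nonnegative, and*

$$\big\||\mathbf D|\mathbf Z|\mathbf D|^{\mathrm T}\big\|=\kappa(\mathcal U),\qquad\big\||\mathbf D\mathbf Z\mathbf D^{\mathrm T}|\big\|\le\Lambda_0,\qquad\big\||\mathbf D|\,|\mathbf Z\mathbf D^{\mathrm T}|\big\|\le\sqrt{\kappa(\mathcal U)\Lambda_0}.$$

*Proof.* The equality restates Definition 2. For the inequalities, fix a positive unit vector $\mathbf y\in\mathbb R^{\mathcal L}$. Put $\pi_k=\frac12\sum_{\ell\ni k}y_\ell^2$, so that $\sum_k\pi_k=1$. With $\mathbf P=\operatorname{diag}(\pi_k)_{k\in\mathcal U}$ and $z\in\mathcal U$, let

$$\boldsymbol\psi=\boldsymbol\psi_{t,z}=\exp(-t\mathbf P^{-1}\mathbf L_{\mathcal U})\mathbf P^{-1}\mathbf e_z,$$

extended by zero outside $\mathcal U$. This vector is nonnegative and satisfies $\sum_k\pi_k\psi_k\le1$. The semigroup property gives

$$\mathbf Z=2\int_0^\infty\sum_z\pi_z\boldsymbol\psi_{t,z}\boldsymbol\psi_{t,z}^{\mathrm T}\,dt.\tag{10}$$

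Let $\varphi(s)=(1+s)\ln(1+s)-s\geq0$. The logarithmic mean is at most the arithmetic mean, so

$$-\frac d{dt}\sum_k\pi_k\varphi(\psi_k)=\sum_\ell b_\ell(\psi_k-\psi_j)\ln\frac{1+\psi_k}{1+\psi_j}\ge\sum_\ell\frac{(\mathbf D\boldsymbol\psi)_\ell^2}{1+(\psi_k+\psi_j)/2}\ge\frac12\big(\mathbf y^{\mathrm T}|\mathbf D\boldsymbol\psi|\big)^2.$$

The last step is Cauchy–Schwarz, using $\sum_\ell y_\ell^2(1+(\psi_k+\psi_j)/2)\le2$. At $t=0$, the entropy equals $\pi_z\varphi(1/\pi_z)\le\ln(1+1/\pi_z)$. Integration and Jensen's inequality give

$$2\int_0^\infty\sum_z\pi_z\big(\mathbf y^{\mathrm T}|\mathbf D\boldsymbol\psi_{t,z}|\big)^2dt\le4\sum_{z\in\mathcal N}\pi_z\ln(1+1/\pi_z)\le\Lambda_0.$$

By (10), the left side bounds $\mathbf y^{\mathrm T}|\mathbf D\mathbf Z\mathbf D^{\mathrm T}|\mathbf y$. For a nonnegative unit vector $\mathbf y'$, Cauchy–Schwarz in (10) also gives

$$\mathbf y'^{\mathrm T}|\mathbf D|\,|\mathbf Z\mathbf D^{\mathrm T}|\,\mathbf y\le\big(\mathbf y'^{\mathrm T}|\mathbf D|\mathbf Z|\mathbf D|^{\mathrm T}\mathbf y'\big)^{1/2}\Lambda_0^{1/2}.$$

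The norms of nonnegative matrices are determined by such test vectors. ∎

### Proof of Theorem 2

Let $\mathbf E=\operatorname{diag}(g_\ell/b_\ell)$. The elements of $\mathcal A$ are

$$\mathbf A=\mathbf Y^*\operatorname{diag}(\boldsymbol\lambda-\mathrm i\boldsymbol\mu)+\operatorname{diag}(\boldsymbol\lambda+\mathrm i\boldsymbol\mu)\mathbf Y+\operatorname{diag}(\boldsymbol\nu),$$

where the real vectors $\boldsymbol\lambda,\boldsymbol\mu,\boldsymbol\nu$ are supported on $\mathcal N\setminus\{\rho\}$, $\mathcal Q$ and $\mathcal N\setminus\mathcal Q$, respectively. Direct calculation gives

$$\boldsymbol\xi:=\mathbf A\mathbf 1=\mathbf D^{\mathrm T}(\mathbf E\mathbf D\boldsymbol\lambda+\mathbf D\boldsymbol\mu)+\mathrm i\mathbf D^{\mathrm T}(\mathbf D\boldsymbol\lambda-\mathbf E\mathbf D\boldsymbol\mu)+\boldsymbol\nu,\tag{11}$$

$$A_\ell/\sqrt{b_\ell}=-(\mathbf E|\mathbf D|\boldsymbol\lambda+|\mathbf D|\boldsymbol\mu)_\ell+\mathrm i(\mathbf D\boldsymbol\lambda-\mathbf E\mathbf D\boldsymbol\mu)_\ell.\tag{12}$$

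Equation (11) implies

$$\Theta^2:=\|\mathbf D\boldsymbol\lambda\|^2+\|\mathbf D\boldsymbol\mu\|^2=\boldsymbol\lambda^{\mathrm T}\operatorname{Im}\boldsymbol\xi+\boldsymbol\mu^{\mathrm T}\operatorname{Re}\boldsymbol\xi.\tag{13}$$

Thus $\boldsymbol\xi$ determines the $2n-1$ multipliers, and Assumption 1 holds. A hat will denote the similarity $\hat{\mathbf X}=\operatorname{diag}(\mathbf b)^{-1/2}\mathbf X\operatorname{diag}(\mathbf b)^{1/2}$. Note that $\operatorname{spr}\mathbf K\le\|\hat{\mathbf K}\|$.

*Part i).* Put $\mathbf Z_0=\mathbf Z_{\mathcal N\setminus\{\rho\}}$ and $\mathbf Z_1=\mathbf Z_{\mathcal Q}$. Let $\boldsymbol\Psi_i=|\mathbf D||\mathbf Z_i\mathbf D^{\mathrm T}|$ and $\boldsymbol\Pi=|\mathbf D\mathbf Z_0\mathbf D^{\mathrm T}|+|\mathbf D\mathbf Z_1\mathbf D^{\mathrm T}|$. By (11),

$$\boldsymbol\lambda=\mathbf Z_0(\operatorname{Im}\boldsymbol\xi+\mathbf D^{\mathrm T}\mathbf E\mathbf D\boldsymbol\mu),\qquad\boldsymbol\mu=\mathbf Z_1(\operatorname{Re}\boldsymbol\xi-\mathbf D^{\mathrm T}\mathbf E\mathbf D\boldsymbol\lambda).$$

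Let $\boldsymbol\xi\in\mathcal X\big((\sqrt{b_\ell}a_\ell)_\ell,(\sqrt{b_\ell}c_\ell)_\ell\big)$, and put $\mathbf x=|\mathbf D\boldsymbol\lambda|+|\mathbf D\boldsymbol\mu|$. Then $\mathbf x\le\boldsymbol\Pi(\mathbf a+\varepsilon\mathbf x)+\boldsymbol\Psi_1^{\mathrm T}\mathbf c$. Since $\varepsilon\le1/(4\Lambda_0)$, Lemma 1 gives $\varepsilon\|\boldsymbol\Pi\|\le\frac12$. Hence

$$\mathbf x\le\mathbf x':=(\mathbf I-\varepsilon\boldsymbol\Pi)^{-1}(\boldsymbol\Pi\mathbf a+\boldsymbol\Psi_1^{\mathrm T}\mathbf c),\qquad\|\mathbf x'\|\le4\Lambda_0\|\mathbf a\|+2\sqrt{\kappa\Lambda_0}\,\|\mathbf c\|.$$

The vector $\mathbf x'$ does not depend on the choice of $\boldsymbol\xi$. So (7) and (12) yield

$$\hat{\mathbf T}_{\rm im}\mathbf a+\hat{\mathbf U}_{\rm im}\mathbf c\le\mathbf x',\qquad\hat{\mathbf T}_{\rm re}\mathbf a+\hat{\mathbf U}_{\rm re}\mathbf c\le(\varepsilon\boldsymbol\Psi_0+\boldsymbol\Psi_1)(\mathbf a+\varepsilon\mathbf x')+|\mathbf D|\mathbf Z_1|\mathbf D|^{\mathrm T}\mathbf c.$$

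Since $\|\varepsilon\boldsymbol\Psi_0+\boldsymbol\Psi_1\|\le\chi\sqrt{\Lambda_0}$, we obtain

$$\|\hat{\mathbf T}_{\rm im}\|\le4\Lambda_0,\qquad\|\hat{\mathbf U}_{\rm im}\|,\|\hat{\mathbf T}_{\rm re}\|\le2\chi\sqrt{\Lambda_0},\qquad\|\hat{\mathbf U}_{\rm re}\|\le\tfrac32\chi^2.$$

The choice $\delta^{-1}=h+\chi/\sqrt{\Lambda_0}$ gives $\Lambda\le5\Lambda_0h+11\chi\sqrt{\Lambda_0}$. Now apply Theorem 1.

*Part ii).* By (13), $\Theta\le\|\mathbf a\|$ when $\boldsymbol\xi$ is $\mathbf D^{\mathrm T}\mathbf a$ or $\mathrm i\mathbf D^{\mathrm T}\mathbf a$ with $\mathbf a$ real. Likewise, $\Theta\le\sqrt\kappa\|\mathbf c\|$ when $\boldsymbol\xi$ is real and $|\boldsymbol\xi|\le|\mathbf D|^{\mathrm T}|\mathbf c|$; here Definition 2 is applied to $|\boldsymbol\mu|$. The real and imaginary parts of (12) have norms at most $\chi\Theta$ and $(1+\varepsilon)\Theta$.

Each of the four hatted matrices is a sum of two matrices $|\mathbf X|$, where $\mathbf X$ is one of these linear responses and has rank at most $n$. Since $\||\mathbf X|\|\le\|\mathbf X\|_F\le\sqrt n\|\mathbf X\|$,

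$$\operatorname{spr}\mathbf K\le2\sqrt n\,\big(\chi+\delta\chi^2+(1+\varepsilon)(\delta^{-1}+\chi)\big).$$

Take $\delta^{-1}=h+\chi$. When both parts apply, use the choice of $\delta$ with the smaller $\Lambda$. ∎

### Proof of Theorem 3

Suppose that $v_\rho\ne0$ and that the derivative of $f$ at $\mathbf v$ vanishes on some $\mathbf u\ne0$ with $u_\rho=0$. Because $f$ is quadratic, $f(\mathbf v+t\mathbf u)=f(\mathbf v-t\mathbf u)$ for all real $t$. For $t\ne0$ these two states have different outer products. Hence $\gamma_{\rm id}\le\|\mathbf v-\mathbf 1\|_\infty$, and it suffices to find such singular states.

*Part i).* Write $v_k=e^{s_k+\mathrm i\theta_k}$. The function $\frac12\sum_\ell b_\ell|v_k-v_j|^2$ has partial derivatives $q_k$ in $s_k$ and $p_k$ in $\theta_k$. Its Hessian in the variables $(s_k)_{k\in\mathcal Q}$ and $(\theta_k)_{k\ne\rho}$ is therefore the PF Jacobian. At $\mathbf s=0$, its quadratic form in the direction $(\mathbf x,\boldsymbol\phi)$ is

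$$\sum_\ell b_\ell\big[x_{kj}^2+(x_k+x_j)^2(1-\cos\theta_{kj})+\phi_{kj}^2\cos\theta_{kj}+2(x_k+x_j)\phi_{kj}\sin\theta_{kj}\big],\tag{14}$$

where double subscripts denote differences. This form is positive definite at $\boldsymbol\theta=0$. If it is not positive definite at some $\boldsymbol\theta$, then it is singular somewhere on the segment from $0$ to $\boldsymbol\theta$. In that case $\gamma_{\rm id}\le\|\boldsymbol\theta\|_\infty$.

Suppose first that $\kappa\le12$. Give one bus $k\ne\rho$ the angle $\pi/4$ and all others the angle $-\pi/4$. Then (14) vanishes at $(0,\mathbf e_k)$, and $\pi/4\le3/\sqrt{1+\kappa}$.

Now let $\kappa>12$, put $\gamma=\sqrt{12/\kappa}$, and let $\mathbf x$ attain $\kappa$ in Definition 2. Some cut carries at least half of $\sum_\ell b_\ell(x_k+x_j)^2$. Set $\theta_k=\pm\gamma/2$ on its two sides, and set $\phi_k=-2\theta_kx_k$. For an uncut line, the bracket in (14) is $(1+\gamma^2)x_{kj}^2$. For a cut line it is

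$$x_{kj}^2+(x_k+x_j)^2(1-\cos\gamma+\gamma^2\cos\gamma-2\gamma\sin\gamma)\le x_{kj}^2-\tfrac13\gamma^2(x_k+x_j)^2.$$

Thus (14) is at most $(1+\gamma^2-\kappa\gamma^2/6)\|\mathbf D\mathbf x\|^2<0$. This gives $\gamma_{\rm id}\le\sqrt{3/\kappa}\le3/\sqrt{1+\kappa}$.

*Part ii).* The network consists of a ladder of loads, which creates a negative effective coupling, and a lossy chain, which amplifies it.

*The ladder.* Put $N+1=\lceil4\pi/\varepsilon\rceil$, $\zeta=1+\mathrm i\pi/(N+1)$ and $\sigma=2\cosh\zeta-2$. Then $\operatorname{Re}\sigma\ge0.9$ and $0<\operatorname{Im}\sigma\le0.6\varepsilon$. Take load buses $1,\dots,N$ and two generator buses $k_1,k_2$. Join $k_2,1,\dots,N,\rho$ in a path with admittances $-\mathrm i$. Join each load bus to $k_1$ with admittance $-\mathrm i\sigma$. These lines have R/X ratios at most $\varepsilon$, and $\kappa\le2(2+\operatorname{Re}\sigma)/\operatorname{Re}\sigma\le7$.

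Keep all these buses at voltage $1$, and eliminate the loads from the linearized equations. What remains is a symmetric Laplacian on the angle variations of $k_1,k_2,\rho$, with real weights $b_{12},b_{1\rho},b_{2\rho}$. It is positive definite after grounding $\rho$, because its quadratic form is $\sum_\ell b_\ell|u_k-u_j|^2$ evaluated on the eliminated solution $\mathbf u$. Solving $u_{j-1}+u_{j+1}=2u_j\cosh\zeta$ along the path gives

$$b_{2\rho}=\operatorname{Re}\frac{\sinh\zeta}{\sinh((N+1)\zeta)},\qquad b_{1\rho}+b_{2\rho}=1-\operatorname{Re}\frac{\sinh(N\zeta)}{\sinh((N+1)\zeta)}.$$

Since $\sinh((N+1)\zeta)=-\sinh(N+1)$, we have $b_{2\rho}=-\eta$ with $2e^{-(N+1)}\le\eta\le1$. Also $b_{1\rho}\le3$.

*The chain.* Use the remaining buses as generators on a path from $k_1$ to $k_2$. This path has $n-N-2$ lines, each of susceptance $b$. Put $L=\lfloor(n-N-2)/2\rfloor\ge n/4$. Counting from $k_1$, give lines $1,3,\dots,2L-1$ the conductance $\varepsilon b$, and make the others lossless. Give the far end of each of these lossy lines the voltage $e^{-\mathrm i\theta}$, where $0\le\theta\le\gamma:=32/(\varepsilon^2n)\le\frac12$. All other voltages are $1$.

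On a lossy line of the chain, the sensitivities of the two end flows to the angle difference are $b(\cos\theta\pm\varepsilon\sin\theta)$, with the plus sign at the end nearer $k_1$. On a lossless line they are equal. Let $\phi_1,\phi_2$ be the angle variations at $k_1,k_2$. After its interior buses are eliminated, the chain adds $K_1(\phi_1-\phi_2)$ and $K_2(\phi_2-\phi_1)$ to the two linearized injections. Both $K_i$ are positive and proportional to $b$, and

$$\frac{K_1}{K_2}=\Big(\frac{1+\varepsilon\tan\theta}{1-\varepsilon\tan\theta}\Big)^L\ge e^{2\varepsilon\theta L}.$$

The reduced $2\times2$ Jacobian has determinant $\Delta_0+K_2b_{1\rho}-K_1\eta$, where $\Delta_0$ is independent of $b$ and $\theta$. At $\theta=0$ the matrix is positive definite. At $\theta=\gamma$ we have $2\varepsilon\theta L\ge16/\varepsilon\ge N+2$, so $K_1\eta\ge2eK_2>K_2b_{1\rho}$. The determinant at $\theta=\gamma$ is therefore negative for large $b$. It vanishes at some $\theta\in(0,\gamma)$, which gives the required singular state. ∎

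### Proof of Theorem 4

Index the buses by $\mathbb Z_n$ and scale the susceptances to $1$. By Theorem 3 i), every radius is at most $3$. We may therefore assume that $n\ge5$ and that $\mathbf M$ recovers $\mathcal B(3a)$, where $0<a\le a_0$ for a small absolute constant $a_0$. It suffices to bound $a$.

*Step 1: symmetry.* The active injections sum to zero identically, so all $n$ of them are fixed in (1). The problem and the box are thus invariant under rotations of the ring and under complex conjugation. Averaging $\mathbf M$ over these symmetries preserves recovery of the box. So does adding a multiple of $\mathbf I$.

We may hence take $\mathbf M$ real, symmetric and circulant, with $\mathbf M\mathbf 1=0$. Its eigenvalues are $\hat m(\omega)=\sum_kM_{0k}\cos\omega k$ for $\omega\in(2\pi/n)\mathbb Z$. Also $\mathbf M\ne0$, because $\mathbf 1$ and $(e^{2\pi\mathrm ik/n})_k$ have equal measurements.

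*Step 2: certificates.* Let $\mathbf v=\mathbf 1+\mathrm i\mathbf t$ with $\mathbf t$ real and $\|\mathbf t\|_\infty\le3a$. Put $c_k=1+t_kt_{k+1}$. The Jacobian in the angles is a grounded Laplacian with weights $c_k>0$, so $\mathbf v$ is observable. Hence there is a matrix

$$\mathbf H=\mathbf M+\operatorname{diag}(\boldsymbol\nu)+2\sum_k\tau_k\boldsymbol\Omega_{k,k+1}\in\mathbf M+\mathcal A,\qquad\sum_k\tau_k=0,$$

with $\mathbf H\mathbf v=0$.

This matrix is positive semidefinite. Given $\mathbf u$, the inverse function theorem gives a smooth curve $\mathbf v(s)$ with $\mathbf v(0)=\mathbf v$ and $f(\mathbf v(s))=f(\mathbf v)-sf(\mathbf u)$. For small $s>0$, the matrix $\mathbf v(s)\mathbf v(s)^*+s\mathbf u\mathbf u^*$ is feasible. Its objective value exceeds the optimum by $s\,\mathbf u^*\mathbf H\mathbf u+O(s^2)$, so $\mathbf u^*\mathbf H\mathbf u\ge0$.

At $\mathbf t=0$ we have $\mathbf H=\mathbf M$, so $\mathbf M\succeq0$. Normalize $M_{00}=1$, which gives $|M_{kj}|\le1$.

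Stationarity of $\mathbf v^*\mathbf H\mathbf v$ in the angle of bus $k$ reads $\tau_kc_k-\tau_{k-1}c_{k-1}=(\mathbf M\mathbf t)_k$. Let $(F_k)$ be the zero-mean solution of $F_k-F_{k-1}=(\mathbf M\mathbf t)_k$. Using $\sum_k\tau_k=0$, we find

$$\tau_k=\frac{F_k+\beta}{c_k},\qquad\beta=\frac{\sum_kF_k(1-1/c_k)}{\sum_k1/c_k}.\tag{15}$$

*Step 3: a lower bound on $\hat m$.* Let $\omega\in(2\pi/n)\mathbb Z$ with $0<\omega\le\pi/2$, and test $\mathbf H$ on $u_k=v_ke^{\pm\mathrm i\omega k}$. Expand $\mathbf u^*\mathbf H\mathbf u-\mathbf v^*\mathbf H\mathbf v\ge0$, choosing the sign opposite to that of $\beta$. This gives

$$2n|\beta|\sin\omega\le n\hat m(\omega)-\sum_{k,j}M_{kj}t_kt_j\big(1-\cos\omega(j-k)\big)-2(1-\cos\omega)\sum_k\tau_k(t_{k+1}-t_k).\tag{16}$$

Let $X_k$ be independent, equal to $2a$ with probability $1/3$ and to $-a$ otherwise. Then $\mathbb EX_k=0$ and $\mathbb EX_k^3=2a^3$. Take $t_k=X_k-X_{k-1}$, so that $F_k=\sum_jM_{kj}X_j$. Independence gives $\mathbb E[F_kt_kt_{k+1}]=-2a^3$. It also gives $|\mathbb E[F_k\psi]|\le6a\max|\psi|$ for every function $\psi$ of $X_{k-1},X_k,X_{k+1}$.

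Since $1-1/c_k=t_kt_{k+1}+O(a^4)$, the numerator of $\beta$ has mean $-2na^3+O(na^5)$. Therefore $\mathbb E|\beta|\ge a^3$.

In the double sum of (16), only adjacent pairs contribute to the mean, which is $O(na^2\omega^2)$. By (15), the last term of (16) has mean $O(na^2\omega^2+na\omega^2\mathbb E|\beta|)$. For small $a_0$, the part involving $\mathbb E|\beta|$ is absorbed by the left side. We obtain

$$\hat m(\omega)\ge a^3\omega-Ca^2\omega^2.\tag{17}$$

*Step 4: an upper bound on $\hat m$.* Let $y_k=1-k/n$ for $k=1,\dots,n$, so that $y_0=0$. Put $\sigma^2=\mathbf y^{\mathrm T}\mathbf M\mathbf y$. The increment $y_{k+1}-y_k$ equals $1-1/n$ at $k=0$ and $-1/n$ elsewhere. Summation by parts therefore gives $F_k=-\sum_jy_{j-k}(\mathbf M\mathbf t)_j$ for any $\mathbf t$.

Choose $t_1=a$, $t_{-1}=0$, and $t_k=-ay_k$ elsewhere. Then $\mathbf t=-a\mathbf y+a\mathbf y'$ with $\mathbf y'^{\mathrm T}\mathbf M\mathbf y'\le9$. Cauchy–Schwarz and (15) give

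$$F_0\ge a\sigma(\sigma-3),\qquad|F_k|\le a\sigma(\sigma+3),\qquad|\beta|\le Ca^3\sigma(\sigma+3).$$

The equation $\operatorname{Re}(\mathbf H\mathbf v)_0=0$ gives $\nu_0=-a\tau_0$, and $c_0=1$. Thus $0\le H_{00}=1-a(F_0+\beta)$. If $\sigma\ge6$, this implies $a^2\sigma^2\le4$ for small $a_0$. If $\sigma<6$, the same bound is immediate. Parseval's identity now yields

$$\frac4{a^2}\ge\sigma^2=\frac1n\sum_{0<\omega<2\pi}\frac{\hat m(\omega)}{|1-e^{\mathrm i\omega}|^2}.\tag{18}$$

*Step 5: conclusion.* By (17), $\hat m(\omega)\ge a^3\omega/2$ for $0<\omega\le ca$. Substituting in (18) gives $a^5\ln(can/2\pi)\le C$. Either $a\le n^{-1/2}$, or the logarithm is at least $\frac14\ln n$ for large $n$. In both cases i) follows.

Under the hypothesis of ii), which survives Step 1, we have $\hat m(\omega)\le s^3\omega^2$. Then (17) at $\omega=2\pi/n$ gives $a\le Csn^{-1/3}$.

For $\mathbf Y^*\mathbf Y$ we have $\hat m(\omega)\le\omega^4$, and the same frequency gives $a\le C/n$. Finally, $\mathbf M_{\rm dist}$ averages to a multiple of $\mathbf I-\mathbf 1\mathbf 1^{\mathrm T}/n$, for which $\sigma^2=(n+1)/12$. Then (18) gives $a\le Cn^{-1/2}$. ∎

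### Proof of Corollary 2

Theorem 3 of [1] states the following under Assumptions 1 and 2. Let $\mathbf v$ be observable, and let $\mathbf H=\mathbf M+\sum_r\alpha_r\mathbf M_r\succeq0$ have null space spanned by $\mathbf v$. If $\mu\ge\max_r\sigma_r|\alpha_r|$, then the asserted bound holds with $4/\lambda_2(\mathbf H)$ in place of $12/\lambda_2(\mathbf M)$.

By (4), $\lambda_2(\mathbf H)\ge\lambda_2(\mathbf M)/(2\|\mathbf v\|_\infty^2)\ge\lambda_2(\mathbf M)/3$. The proof of Theorem 1 places $\mathbf H-\mathbf M$ in the fixed bounded set $S(1.064\,\mathcal X_0)$. The coefficients $\alpha_r$ can therefore be chosen uniformly bounded over the box, which provides $\mu_0$. ∎

## VI. Conclusion

The choice of objective changes the order of magnitude of the recovery radius of the SDP in [1]. On lossless rings, the earlier objectives have polynomially small radii, while the best objective has a radius between $c(\ln n)^{-2}$ and $C(\ln n)^{-1/5}$. For classical PF on every lossless network, the designed objective comes within a factor $O(\ln^2n)$ of the identifiability limit. The construction applies to all quadratic measurement systems that are observable at the flat profile.

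The exact power of the logarithm remains open. For lossy networks we have explicit radii and a polynomial obstruction, but the two do not match. The designed objective may be dense, its constants have not been optimized, and it has not been tested numerically.
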